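# Polylogarithmic Approximations for the Time-Dependent Traveling Salesman Problem with Monotone Metric Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Time-Dependent Traveling Salesman Problem (TDTSP), in which the cost of an arc depends on its position in the tour. We assume that the costs of each position satisfy the triangle inequality, and that all arc costs are non-increasing in the position, or all non-decreasing. No other relation between the positions is required. For symmetric costs we give a randomized polynomial-time $O(\log^4 n)$-approximation. For asymmetric costs we obtain a polylogarithmic ratio in deterministic quasi-polynomial time. As far as we know, these are the first polylogarithmic guarantees for this class.

We also prove two negative results. If asymmetric costs may first decrease and then increase, it is NP-hard to achieve any finite ratio. The linear programming relaxations of the All-k and E-All-k models of Godinho, Gouveia and Pesneau have an integrality gap of $\Omega(n)$ on our class, even for symmetric costs.

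## 1. Introduction

Let $V=\{1,\dots,n\}$, $n\ge 3$, be a set of nodes with node 1 as the depot. A tour is a sequence $y_0=1,y_1,\dots,y_{n-1},y_n=1$ that contains every other node once. We are given nonnegative rational matrices $c^1,\dots,c^n$ on $V\times V$, with zero diagonal. The Time-Dependent Traveling Salesman Problem (TDTSP) of Picard and Queyranne (1978) asks for a tour that minimizes $\sum_h c^h(y_{h-1},y_h)$. We call the costs *monotone metric* if, for all nodes $i,j,k$,

$$c^h(i,k)\le c^h(i,j)+c^h(j,k)\qquad h=1,\dots,n, \tag{T}$$

$$c^1(i,j)\ge c^2(i,j)\ge\dots\ge c^n(i,j). \tag{M}$$

Non-decreasing costs reduce to this case by reversing the tour.

The familiar members of this class have the product form $c^h=w_h d$, with a single metric $d$. Constant weights give the Traveling Salesman Problem (TSP), and $w_h=n-h$ gives the cumulative TSP. Conditions (T) and (M) allow much more, since each arc may become cheaper at its own pace. This happens for a delivery vehicle whose load matters more on some roads than on others. It also happens when a node may not be visited before a given position, as in the TSP with draft limits and unit demands (Rakke et al. (2012)) and in the reordering buffer problem (Englert et al. (2010)).

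Much of the work on the TDTSP concerns formulations. Godinho, Gouveia and Pesneau (2014) strengthen the model of Picard and Queyranne by forbidding, for each node $k$ separately, the repetition of $k$. They report gaps close to zero on many instances, and all their test costs have the product form with non-increasing weights. This raises the question of what can be guaranteed when only the monotonicity is kept.

Known guarantees need more structure (see the survey by Saller et al. (2023)). Blum et al. (1994) give a constant ratio for the symmetric cumulative TSP and for related linear weights. The all-norm tours of Golovin et al. (2008) handle symmetric product costs with monotone weights. Bossek et al. (2020) and Eube et al. (2026) study load-dependent product costs. Blauth and Mousavi (2025) obtain a constant ratio for the asymmetric cumulative TSP. Outside the product form, Brodén et al. (2004) treat costs equal to 1 or 2. Hansknecht et al. (2018), whose costs depend on the elapsed time, obtain a ratio proportional to the largest factor by which an arc cost varies. Under (M) this factor is unbounded. For reordering buffers of fixed size in a symmetric metric, polylogarithmic ratios are known even online (Englert et al. (2010), Kohler and Räcke (2017)).

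Our main results hold for all monotone metric costs:

i) If the matrices are symmetric, a randomized polynomial-time algorithm has ratio $O(\log^4 n)$ with high probability (Theorem 5.1).

ii) Without symmetry, a deterministic quasi-polynomial algorithm has ratio $O(\log^7 n)$. The recent orienteering algorithm of Zhao and Xiao (2026) improves this to $O(\log^5 n)$ (Theorem 7.1).

Specialized algorithms keep their better ratios on the special cases above. What is new is that the $n$ metrics may be unrelated apart from (M).

The difficulty is that costs may drop by any factor from one position to the next. A partial tour that is short of a single node can therefore be arbitrarily expensive to continue. Section 2 restates the problem as a condition on the number of distinct nodes visited. It also shows that the models of Godinho et al. have an unbounded gap. Section 3 contains the main idea: an unknown piece of the optimal tour can be replaced by a few closed walks without lowering the count at any later position. Sections 4 and 5 treat symmetric costs, and Sections 6 and 7 treat asymmetric costs. Section 8 gives some consequences and a hardness result.

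Several tools come from earlier work. The random centers of Section 4 are those of Calinescu et al. (2005) and Fakcharoenphol et al. (2004), analyzed here for a changing metric. Both recursions are in the spirit of the recursive greedy method of Chekuri and Pál (2005). Cutting a digraph along balls goes back to Seymour (1995), among others. Zhao and Xiao (2026) use disjoint sets of eligible nodes to avoid double counting in a fixed asymmetric metric.

Throughout, $[a,b]$ and $[a,b)$ denote intervals of integers when they refer to positions. We fix an optimal tour $o_0,\dots,o_n$, of cost OPT, and write $\delta_h=c^h(o_{h-1},o_h)$. For a set $T$ of positions, $o(T)=\{o_t:t\in T\}$ and $T_{\le h}=T\cap[1,h]$.

## 2. Walks with Repeated Nodes – The All-k Model and Schedules

An $n$-circuit$(k)$ is a closed walk with $n$ arcs and no loops that meets node 1 only at its ends and meets node $k$ exactly once. Other nodes may repeat. A solution of the linear programming relaxation of the All-k model amounts to a distribution $\mu_k$ on $n$-circuits$(k)$ for each $k\ne1$. The probability of using a given arc in a given position must be the same for all $k$, and the objective is the expected cost. Let $v^k_j$ be the expected number of visits to $j$ before $k$ under $\mu_k$. The E-All-k model adds the equalities $v_j^k+v_k^j=1$.

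**Proposition 2.1** – For infinitely many $n$ there are symmetric monotone metric costs for which OPT $\ge1$, while the relaxations of All-k and E-All-k have value at most $28/(n+2)$.

The proof is in the Appendix. Thus our guarantees cannot be obtained by rounding these relaxations. We also work with walks that repeat nodes, but we control the number of distinct nodes.

A *schedule* for an interval of positions is a sequence of walks $W^h$, one for each position $h$, each starting where the previous one ends. A walk may consist of a single node. The cost of the schedule is the sum of the $c^h$-lengths of the walks $W^h$. We let $W(h)$ be the set of nodes on the walks up to and including $W^h$.

**Proposition 2.2** – Let $W^1,\dots,W^n$ be a schedule from node 1 to node 1 with $|W(h)|\ge h+1$ for all $h\le n-1$. Listing the nodes in order of first visit gives a tour that costs no more than the schedule.

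*Proof:* Let $y_0=1,y_1,\dots,y_{n-1}$ be this order. Node $y_h$ is first visited by a walk of index at most $h$. So every arc between the first visits of $y_{h-1}$ and $y_h$ is charged in a matrix $c^g$ with $g\le h$. By (M) and (T), these arcs cost at least $c^h(y_{h-1},y_h)$ in total. The same argument applies to the return to node 1. Δ

It is enough to find a tour of cost at most $\rho\Gamma$ when we are given a bound $\Gamma\ge$ OPT. Indeed, let $\mu$ be the smallest positive cost. Try $\Gamma=2^i\mu/(2\rho)$ for $i=0,1,\dots$, until $\Gamma$ exceeds $n$ times the largest cost, and keep the best tour found. This tour costs at most $2\rho\,$OPT, also when OPT $=0$. After scaling the costs so that $\Gamma=n$, we may assume in Sections 4 to 7 that

$$\text{OPT}\le n. \tag{1}$$

## 3. Replacing a Piece of the Tour – Reserves

A *family* is a nonempty collection of subsets of $V$ that is closed under taking subsets. Let $\alpha\ge2$ be an integer. An *oracle* for a family receives a set $X\subseteq V$. It deterministically returns a member contained in $X$ whose size is at least $1/\alpha$ times that of the largest such member.

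We use the families $\mathcal F(h,u,B)$. A set belongs to $\mathcal F(h,u,B)$ if its nodes lie on a closed walk through $u$ of $c^h$-length at most $B$. Finding the largest member inside $X$ is the orienteering problem. The following polynomial-time oracles are known, and they also return the walk:

- $\alpha=O(1)$ for symmetric costs (Bansal et al. (2004));
- $\alpha=O(\log n)$ for asymmetric costs (Nagarajan and Ravi (2011) together with Svensson et al. (2020));
- $\alpha=O(1)$ for asymmetric costs (Theorem 1 in the preprint of Zhao and Xiao (2026)).

Define

$$\ell=\lceil4\alpha\ln n\rceil+1,\qquad L=4\alpha\ell,\qquad Q=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\},$$

$$K=|Q|(\ell+2L)=O(\alpha^2\log^2n).$$

The procedure Test$(X,q,\mathcal P,\mathcal F)$ receives a set $X$, a size $q\in Q$ and two families. It starts with $Y=X$.

*Step 1* – Call the oracle of $\mathcal P$ on the nodes of $Y$ that are not yet in a group. If it returns at least $q$ nodes, make $q$ of them a new *group* and repeat. Let $U$ be the union of the groups.

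*Step 2* – If there are at most $L$ groups, stop. Return the groups and all the sets recorded in Step 4. We call this output a *cover*.

*Step 3* – Call the oracle of $\mathcal F$ on $U$, and let $F$ be its answer. If $|F|<|U|/(4\alpha)$, stop and return the groups. We call this output a *pool*.

*Step 4* – Record $F$, put $Y=U\setminus F$, dissolve the groups and go to Step 1.

Ties are broken by a fixed rule, so the procedure is deterministic.

**Proposition 3.1** –

a) A cover consists of at most $L$ members of $\mathcal P$ and at most $\ell$ members of $\mathcal F$, all contained in $X$. For every $P\in\mathcal P$, it leaves at most $\alpha\ell(q-1)$ nodes of $P\cap X$ uncovered.

b) A pool consists of more than $L$ disjoint members of $\mathcal P$ of size $q$, all contained in $X$. Every member of $\mathcal F$ contains less than a quarter of their union.

*Proof:* Each pass through Step 4 multiplies $|Y|$ by at most $1-1/(4\alpha)$. Hence Step 1 is entered at most $\ell$ times. When Step 1 ends, the oracle has returned at most $q-1$ nodes, so every $P\in\mathcal P$ has at most $\alpha(q-1)$ nodes in $Y\setminus U$. A node of $X$ that is not covered lies in $Y\setminus U$ in some pass. This proves a). For b), every member of $\mathcal F$ has at most $\alpha|F|<|U|/4$ nodes in $U$. Δ

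Now let $H=[g,g']$ be an interval of positions. For each $h\in H$ we are given a family $\mathcal F^h$ and a set $X(h)$, where $X(g)\supseteq X(g+1)\supseteq\cdots$. The set $X(h)$ holds the nodes that count at position $h$.

A *reserve* for these data is a list of sets, each with a *date* in $H$, built as follows. For each $q\in Q$, let $t_q$ be the first $h\in H$ for which Test$(X(h),q,\mathcal F^g,\mathcal F^h)$ returns a cover. Put $t_q=g'+1$ if there is no such $h$.

i) If $t_q\le g'$, add the cover found at $t_q$. Its groups get date $g$ and its recorded sets get date $t_q$.

ii) If $t_q>g$, sample $L$ groups uniformly without replacement from the pool found at $t_q-1$. Add them with date $g$.

The reserve has at most $K$ sets. A set with date $t$ belongs to $\mathcal F^t$ and is contained in $X(g)$. We let $R(h)$ be the union of the sets with date at most $h$.

**Proposition 3.2** – Fix sets $P\subseteq O(g)\subseteq O(g+1)\subseteq\dots\subseteq O(g')$ with $O(h)\in\mathcal F^h$. With probability at least $1-n^{-7}$,

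$$\big|X(h)\cap\big(R(h)\cup(O(h)\setminus P)\big)\big|\ \ge\ |X(h)\cap O(h)|\qquad\text{for all }h\in H. \tag{2}$$

*Proof:* Consider a size $q$ with $t_q>g$. By Proposition 3.1 b), the set $O(t_q-1)$ contains less than a quarter of the pool. We apply the inequality of Hoeffding (1963) for sampling without replacement. The probability that this set contains more than half of the $Lq$ sampled nodes is at most $e^{-L/8}\le n^{-8}$. Since $|Q|\le n$, with probability at least $1-n^{-7}$ this happens for no $q$. Assume that this is the case.

Fix $h\in H$, and let $q$ be the smallest size with $t_q\le h$. It exists, because the largest size allows at most one group and so has $t_q=g$. We have $P\in\mathcal F^g$ and $X(h)\subseteq X(t_q)$. Hence Proposition 3.1 a) gives

$$|(P\cap X(h))\setminus R(h)|\le\alpha\ell(q-1).$$

These are the only nodes that are counted on the right of (2) and not on the left. If $q=1$, there are none.

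If $q>1$, put $t=t_{q/2}-1\ge h$. The nodes sampled for size $q/2$ lie in $R(h)$ and in $X(t)\subseteq X(h)$. At least $Lq/4=\alpha\ell q$ of them lie outside $O(t)\supseteq O(h)$. They are counted on the left of (2) and not on the right, which makes up for the loss. Δ

In our applications, $P$ is a finished piece of the optimal tour and $O(h)\setminus P$ is its continuation. The reserve is built without knowing either of them. By (2), it can take the place of $P$ with no loss in the count.

## 4. Symmetric Costs – One Tree for All the Positions

In this section and the next, the matrices are symmetric and $\alpha$ is a constant. Let $j_0$ be the least integer with $2^{j_0}>n$. Put $\Lambda=n(1+j_0+4\ln n)$, and let $J$ be the least integer with $2^J>n+2\Lambda$. Thus $2^J=O(n\log n)$.

Choose a uniformly random order of $V$ and an independent uniform real number $\beta$ with $1\le\beta<2$. Consider a node $v$ and a position $h$.

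- For $0\le j<j_0$, the *$j$-center* of $(v,h)$ is the first node $u$ in the order with $c^h(v,u)\le\beta2^j$.
- For $j_0\le j\le J$, the $j$-center is node 1.

The centers depend only on which of polynomially many intervals contains $\beta$. By (1), the $j$-center $u$ of $(o_h,h)$ satisfies $c^h(o_h,u)\le2^{j+1}$ for every $j$.

The *$j$-signature* of $(v,h)$ is the list of its centers for the levels $j,\dots,J$. The first entry is called the center of the signature. The signatures form a tree, in which the parent of a signature is obtained by deleting its first entry. Each level has at most $n^2$ signatures, and the root has center 1.

Let $D_h=\delta_1+\dots+\delta_h$. A position $h\in[2,n-1]$ is a *$j$-change* if $(o_{h-1},h-1)$ and $(o_h,h)$ have different $j$-centers, or if $\lfloor D_{h-1}/2^j\rfloor\ne\lfloor D_h/2^j\rfloor$. Let $m_j$ be the number of $j$-changes. Note that $m_j=0$ for $j\ge j_0$.

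**Proposition 4.1** – With probability at least $1/2$, we have $\sum_j2^jm_j\le2\Lambda$.

*Proof:* By Markov's inequality, it suffices to bound the expectation by $\Lambda$. Changes of the second kind contribute at most $n$ per level, hence at most $j_0n$.

For changes of the first kind, let $B_h(r)=\{v:c^h(o_h,v)\le r\}$. Put $f_h(r)=\ln|B_h(r)|$ for $r\ge0$, and $f_h(r)=0$ for $r<0$. Let $p_h(r)$ be the probability that $B_{h-1}(r)$ and $B_h(r)$ have different first nodes in the random order. With $M=2^{j_0}\le2n$, the expected contribution is $\sum_h\int_1^Mp_h(r)\,dr$.

By (T) and (M), $B_{h-1}(r)\subseteq B_h(r+\delta_h)$ for all $r$. So the intersection of $B_{h-1}(r)$ and $B_h(r)$ contains $B_{h-1}(r-\delta_h)$, and their union is contained in $B_h(r+\delta_h)$. The first nodes agree exactly when the first node of the union lies in the intersection. Using $1-x\le\ln(1/x)$ when $r\ge\delta_h$, we obtain for all $r\ge0$

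$$p_h(r)\le \mathbf 1[r<\delta_h]+f_h(r+\delta_h)-f_{h-1}(r-\delta_h).$$

Put $\Phi_h=\int_0^Mf_h(r)\,dr$. Since $0\le f_h\le\ln n$, integration gives

$$\int_0^Mp_h(r)\,dr\le\delta_h(1+2\ln n)+\Phi_h-\Phi_{h-1}.$$

The sum over $h$ is at most $n(1+2\ln n)+M\ln n\le n(1+4\ln n)$. Δ

We now cut $[1,n-1]$ into *pieces*, which are used only in the analysis. The pieces of level 0 are the single positions. For $j\ge1$, first cut $[1,n-1]$ into runs, starting a new run at every $i$-change with $i\ge j$. Each run is a union of pieces of level $j-1$. Join these in consecutive pairs, leaving the last one alone if their number is odd. The resulting intervals are the pieces of level $j$.

All pairs $(o_h,h)$ in a piece of level $j$ have the same $j$-signature. We call it the signature of the piece.

**Proposition 4.2** – Let $[a,b)$ be a piece of level $j$ whose signature has center $u$.

a) We have $o([a,h])\in\mathcal F(h,u,6\cdot2^j)$ for all $h\in[a,b)$.

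b) If a piece of level $j-1$ inside $[a,b)$ starts at $a'$ and has center $u'$, then $c^{a'}(u,u')\le3\cdot2^j$.

Moreover, if $\sum_j2^jm_j\le2\Lambda$, then $[1,n-1]$ is a single piece of level $J$.

*Proof:* The path $u,o_a,\dots,o_h$ has $c^h$-length at most $2^{j+1}+D_h-D_a\le3\cdot2^j$. Walking it in both directions gives a). For b), the node $o_{a'}$ is within $2^{j+1}$ of $u$ and within $2^j$ of $u'$.

Let $N_j$ be the number of pieces of level $j$. There are at most $1+\sum_{i\ge j}m_i$ runs, so

$$2(N_j-1)\le N_{j-1}-1+\sum_{i\ge j}m_i.$$

Multiplying by $2^{j-1}$ and adding over $j$ gives $2^J(N_J-1)\le n+\sum_i2^im_i<2^J$. Hence $N_J=1$. Δ

## 5. Symmetric Costs – The Algorithm

Let $Z=(Z(1),\dots,Z(n-1))$ be a non-decreasing sequence of node sets. It describes nodes that other parts of the algorithm undertake to visit. A schedule for $[g,e)$ is *$Z$-feasible* if

$$|Z(h)\cup W(h)|\ge h+1\qquad\text{for all }h\in[g,e).$$

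We call $e$ the *end* of the schedule. The empty schedule has end $g$.

The procedure Advance$(C,g,Z)$ receives a signature $C$ of level $j$ with center $u$, and a position $g\le n$. It returns a $Z$-feasible schedule from $u$ to $u$ for some interval $[g,e)$ with $e\le n$. If $g=n$, it returns the empty schedule.

If $j=0$, it looks for a node $v$ with $c^g(u,v)\le2$ and $|Z(g)\cup\{v\}|\ge g+1$. It returns the single walk $W^g=(u,v,u)$ if there is such a node, and the empty schedule otherwise.

If $j\ge1$, it uses the following operation, Best$(t,Z')$. Call Advance$(C',t,Z')$ for every child $C'$ of $C$ whose center $u'$ satisfies $c^t(u,u')\le3\cdot2^j$. Keep a schedule with the largest end, or the empty schedule if no child qualifies. If the schedule kept is nonempty, add the arc $(u,u')$ at the start of its first walk and the arc $(u',u)$ at the end of its last walk. The procedure then has three steps.

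*Step 1* – Run Best$(g,Z)$, and let $e_1$ be the end. If $e_1=n$, return this schedule.

*Step 2* – Build a reserve $R$, with fresh random choices, for $H=[e_1,n-1]$, $X(h)=V\setminus Z(h)$ and $\mathcal F^h=\mathcal F(h,u,6\cdot2^j)$. Put $R(h)=\emptyset$ for $h<e_1$. Run Best$(e_1,Z\cup R)$, and let $e_2$ be the end.

*Step 3* – For each reserve set with date $t<e_2$, insert a detour at the start of $W^t$. The detour goes to $u$, follows the closed walk that contains the set, and comes back. Return the concatenation of the two schedules.

**Proposition 5.1** – The schedule returned is $Z$-feasible and costs at most $2^j\big(4+j(12+18K)\big)$.

*Proof:* We use induction on $j$, the case $j=0$ being immediate. The detours visit $R(h)$ by position $h$, for every $h\in[e_1,e_2)$. This gives feasibility.

We claim that the first node of each walk $W^h$ is within $c^h$-distance $6\cdot2^j$ of $u$. Indeed, this node is either $u$ or, by induction, within $3\cdot2^j$ of a child center. By (M), that center is within $3\cdot2^j$ of $u$.

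Hence a detour costs at most $18\cdot2^j$. The at most four arcs added by Best cost at most $12\cdot2^j$ in total. If $A_j$ is the largest possible cost at level $j$, then $A_0\le4$ and $A_j\le2A_{j-1}+(12+18K)2^j$. Δ

The next result shows that the procedure keeps up with the optimal tour.

**Proposition 5.2** – Fix the tree. Let $[a,b)$ be a piece with signature $C$, and let $a\le g\le n$. Suppose that

$$|Z(h)\cup o([a,h])|\ge h+1\qquad\text{for all }h\in[g,b).$$

Then Advance$(C,g,Z)$ returns an end of at least $b$, with probability at least $1-(b-a-1)n^{-7}$.

*Proof:* We use induction on the level $j$, and we may assume that $g<b$. If $j=0$, then $g=a$ and the node $v=o_a$ qualifies.

Let $j\ge1$, and let $[a,a')$ be the first piece of level $j-1$ in $[a,b)$. By Proposition 4.2 b) and (M), its signature is tried in Step 1. By induction, $e_1\ge a'$ except with probability $(a'-a-1)n^{-7}$. Suppose that $e_1\ge a'$. If $e_1\ge b$ we are done. Otherwise $[a',b)$ is the second piece of level $j-1$.

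Apply Proposition 3.2 with $P=o([a,a'))$ and $O(h)=o([a,\min(h,b-1)])$. Its hypothesis holds by Proposition 4.2 a) and (M). Except with probability $n^{-7}$, we obtain for all $h\in[e_1,b)$

$$|Z(h)\cup R(h)\cup o([a',h])|\ \ge\ |Z(h)\cup o([a,h])|\ \ge\ h+1.$$

This is the hypothesis for the piece $[a',b)$, the position $e_1$ and the sequence $Z\cup R$. The signature of this piece is tried in Step 2. By induction, $e_2\ge b$ except with probability $(b-a'-1)n^{-7}$. Adding the three probabilities of failure gives the claim. Δ

**Theorem 5.1** – For the TDTSP with symmetric monotone metric costs, a randomized polynomial-time algorithm finds a tour of cost $O(\log^4n)\cdot$OPT with high probability.

*Proof:* Call Advance at the root, with $g=1$ and $Z(h)=\{1\}$ for all $h$. By Propositions 4.1, 4.2 and 5.2, the end is $n$ with probability at least $1/2-n^{-6}$. In that case, append the trivial walk $W^n$ and apply Proposition 2.2. By Proposition 5.1, the tour costs $O(2^JJK)=O(n\log^4n)$.

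Each signature of level $j$ is called at most $2^{J-j}$ times. So there are $O(n^22^J)$ calls, and each does polynomial work. Repeating the algorithm $n$ times for each guess $\Gamma$ makes the probability of failure exponentially small. Δ

## 6. Asymmetric Costs – Dividing the Optimal Tour

With asymmetric costs, a piece of the tour need not lie on any short closed walk. We therefore combine two ways of avoiding double counting. Two pieces may be given disjoint sets of nodes, or one of them may be replaced by a reserve once a return to it has become cheap.

For $T\subseteq[1,n-1]$, let len$(T)$ be the sum of $c^{t'}(o_t,o_{t'})$ over consecutive elements $t<t'$ of $T$. By (T) and (M), len$(T)\le$ OPT, and

$$c^h(o_t,o_{t'})\le\text{len}(T)\qquad\text{for }t,t'\in T\text{ with }t\le t'\le h. \tag{3}$$

A set $Y\subseteq V$ and a position $s$ partition $T$ into

$$T_1=\{t\in T:t<s,\ o_t\in Y\},\qquad T_2=T\setminus T_1.$$

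We call $(Y,s)$ a *division* of $T$ in the following two cases.

i) $s=n$. The division is *free*.

ii) $s\in T$, $o_s\in Y$, and $c^s(v,v')\le4\,\text{len}(T)$ for all $v,v'\in Y$. The division is *paid*, and its *price* is len$(T)$.

Divisions with an empty part are skipped. A *ball* is a set of the form $\{v:c^h(x,v)\le r\}$ or $\{v:c^h(v,x)\le r\}$. There are $O(n^3)$ different balls.

**Proposition 6.1** – The set $[1,n-1]$ can be reduced to single positions by a binary tree of divisions of depth at most $\kappa=10\lceil\log_2n\rceil$ and total price at most $4\lceil\log_2n\rceil^2\,$OPT. Every set of positions in the tree is a union of at most two intervals. Every set $Y$ is a single node, a ball, or the intersection of two balls.

*Proof:* We describe one *round*, applied to a union $T$ of at most two intervals with $|T|\ge2$. Write $T=P\cup F$, where $P=[a,b]$ precedes $F=[a',b']$. These are the two maximal intervals of $T$, or its two halves if $T$ is an interval. Put $w=\text{len}(T)$ and $x=o_b$.

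*The balls.* For each $s\in F$ we choose

$$\text{Out}_s=\{v:c^s(x,v)\le r\},\qquad \text{In}_s=\{v:c^s(v,x)\le r'\},$$

with real radii $r,r'$ between $w$ and $2w$. We require that the nodes $o_t$, $t\in T_{\le s}$, taken in order, never leave $\text{Out}_s$ and never enter $\text{In}_s$.

Such radii exist. A step between consecutive positions $t<t'$ excludes, for each of the two radii, a half-open interval of length at most $c^{t'}(o_t,o_{t'})$. Finitely many half-open intervals of total length at most $w$ cannot cover a closed interval of length $w$.

By (3), $o(P)\subseteq\text{In}_s$ and $o(F_{\le s})\subseteq\text{Out}_s$. Put

$$Y_s=\text{In}_s\cap\text{Out}_s,\qquad I_s=\{t\in T_{\le s}:o_t\in Y_s\}.$$

Then $I_s$ consists of a nonempty final segment of $P$ and a possibly empty initial segment of $F$. All $c^s$-distances within $Y_s$ are at most $4w$.

*Case 1: $|I_{b'}|\le|T|/2$.* Free divisions by $\text{Out}_{b'}$ and $\text{In}_{b'}$ cut $T$ into an interval of $P$, the set $M=I_{b'}$ and an interval of $F$. Put $E=\emptyset$.

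*Case 2: $|I_{b'}|>|T|/2$.* Let $s$ be the first element of $F$ with $|I_s|>|T|/2$. Let $s'$ be the first position of $T$ after $s$ whose node is in $Y_s$, and put $s'=n$ if there is none. By (M), $(Y_s,s')$ is a paid or free division. It cuts $T$ into $I_s$ and $E=T\setminus I_s$, where $|E|<|T|/2$.

If $s\in I_s$, separate it by the free division with $Y=\{o_s\}$. If $s=a'$, what remains of $I_s$ is an interval of $P$, and we put $M=\emptyset$. Otherwise, free divisions by $\text{Out}_{s-1}$ and $\text{In}_{s-1}$ cut it into an interval of $P$, the set $M=I_s\cap I_{s-1}$ and an interval of $F$. By the choice of $s$, $|M|\le|T|/2$.

*The links.* For a set with two maximal intervals, its *link* is the term of len that joins them. An interval has link 0. Put $\text{in}(T)=\text{len}(T)-\text{link}(T)$. We complete the round so that the sets it produces have total link at most

$$\text{link}(T)+2\,\text{in}(T). \tag{4}$$

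Only $M$ and $E$ can have a positive link. We have $\text{link}(M)\le\text{link}(T)$ and, by (3), $\text{link}(E)\le\text{len}(T)$. So (4) already holds unless $T$ has two maximal intervals and both $M$ and $E$ meet both of them.

In that case, let $e=\min M$. The ball $Y'=\{v:c^b(o_e,v)\le\text{in}(T)\}$ contains $o(M\cap P)$.

- If $Y'$ contains no node of $o(M\cap F)$, the free division by $Y'$ cuts $M$ into two intervals, and (4) holds.
- Otherwise $o_f\in Y'$ for some $f\in M\cap F$. Follow the tour from the last position of $E\cap P$ to $o_e$, go directly to $o_f$, and follow the tour to the first position of $E\cap F$. By (T) and (M), this shows that $\text{link}(E)\le2\,\text{in}(T)$. Again (4) holds.

*The totals.* Apply rounds to all current sets until only single positions remain. A round has depth at most five and contains at most one paid division, of price len$(T)$. Each set it produces has at most $|T|/2$ elements or is an interval contained in $P$ or $F$. So two rounds leave sets of at most $\lceil|T|/2\rceil$ elements, and $2\lceil\log_2n\rceil$ rounds suffice.

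The current sets are disjoint, so their values in$(T)$ always add up to at most OPT. By (4), their links add up to at most $2i\,$OPT after $i$ rounds. The next round therefore has total price at most $(2i+1)\,$OPT. Adding over $i$ completes the proof. Δ

## 7. Asymmetric Costs – The Algorithm

A *task* consists of the following data:

- a nonempty set $T\subseteq[1,n-1]$ of positions;
- *pins*, which prescribe the node $y_t$ for some positions $t$, including every $t$ such that exactly one of $t$ and $t+1$ is in $T$;
- for each $h\in[1,n-1]$, a set $X(h)\subseteq V$ and an integer allowance $\eta(h)\in[0,n]$.

A *solution* chooses a node $y_t$ for each unpinned position of $T$. It may also attach *detours* to positions $t\in T$. These are closed walks through $y_t$, charged in $c^t$. The cost of the solution is $\sum_{t\in T}c^t(y_{t-1},y_t)$ plus the cost of its detours. Let $S(h)$ consist of the nodes $y_t$ and the nodes of the detours, over all positions $t\in T_{\le h}$. We require

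$$|S(h)\cap X(h)|+\eta(h)\ge|T_{\le h}|\qquad\text{for all }h. \tag{5}$$

A *root task* has $T=[1,n-1]$, $X(h)=V\setminus\{1\}$ and $\eta(h)=0$. Its pins are $y_0=1$ and a guessed node $y_{n-1}$. A solution of a root task, followed by the arc $(y_{n-1},1)$ in position $n$, is a schedule to which Proposition 2.2 applies.

A *split* of a task may add pins at unpinned positions of $T$, and may attach detours to pinned positions of $T$. It specifies sets $R(h)$ of nodes that these detours visit by position $h$. It then creates two tasks $(T_1,X_1,\eta_1)$ and $(T_2,X_2,\eta_2)$, where $T_1$ and $T_2$ partition $T$ and both tasks inherit all pins. For every $h$ we require

$$X_1(h)\text{ and }X_2(h)\text{ are disjoint subsets of }X(h)\setminus R(h), \tag{6}$$

$$\eta_1(h)+\eta_2(h)\le\eta(h)+|R(h)\cap X(h)|. \tag{7}$$

Any solutions of the two new tasks, together with the detours of the split, form a solution of the original task. Indeed, by (6) the three parts count disjoint sets of nodes, so (7) gives (5). The pins ensure that the costs add up.

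Define the *loss* of a task by $\lambda(h)=|o(T_{\le h})\setminus X(h)|$. The task is *faithful* if its pins agree with the optimal tour and $\lambda(h)\le\eta(h)$ for all $h$. The root task with $y_{n-1}=o_{n-1}$ is faithful. A faithful task with a single position is solved by its pins, without detours.

**Proposition 7.1** – The faithful root task can be reduced to faithful tasks with a single position by a tree of splits of depth at most $\kappa$. The detours of these splits cost $O(\alpha^2n\log^5n)$ in total. Each split can be computed in polynomial time from its task and a list of $O(\alpha^2\log^3n)$ integers bounded by a polynomial in $n$.

*Proof:* We follow the tree of Proposition 6.1. With each task we keep a partition of $[1,n-1]$ into intervals, called *blocks*, on which $X$ and $\eta$ are constant. A position $h$ is an *ascent* if $X(h)\not\subseteq X(h-1)$. The root has one block and no ascent.

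Consider a faithful task whose set $T$ is divided by $(Y,s)$ into $T_1$ and $T_2$. All new pins are taken from the optimal tour.

*The detours.* Put $R(h)=\emptyset$ for $h<s$. A free division needs nothing more. For a paid division and $h\ge s$, let $\tau(h)$ be the last position of $T_{\le h}$ whose node is in $Y$. Then $\tau(h)\ge s$. Put

$$B=\lceil5\,\text{len}(T)\rceil,\qquad\mathcal F^h=\mathcal F(\tau(h),o_{\tau(h)},B),\qquad O(h)=o(T_{\le h})\cap Y.$$

In the matrix $c^{\tau(h)}$, visiting $O(h)$ in tour order costs at most len$(T)$. Returning to its first node costs at most $4\,\text{len}(T)$. Hence $O(h)\in\mathcal F^h$.

Cut $[s,n-1]$ into intervals, starting a new one at every ascent. On each such interval $H$, build a reserve for the sets $X(h)\cap Y$ and the families $\mathcal F^h$. This reserve defines $R(h)$ for $h\in H$. A set with date $t$ is visited by a detour at position $\tau(t)\le t$, and we pin that position.

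Apply Proposition 3.2 with $P=o(T_1)$, and fix samples for which (2) holds. Since $R(h)$ and $P$ are contained in $Y$, we may add the nodes of $X(h)\cap o(T_{\le h})$ that lie outside $Y$ to both sides of (2). This gives

$$\big|X(h)\cap\big(R(h)\cup o((T_2)_{\le h})\big)\big|\ \ge\ |X(h)\cap o(T_{\le h})|\qquad\text{for }h\ge s. \tag{8}$$

*The new tasks.* Put

$$X_1(h)=X(h)\cap Y,\qquad X_2(h)=X(h)\setminus Y\qquad\text{for }h<s,$$

$$X_1(h)=\emptyset,\qquad X_2(h)=X(h)\setminus R(h)\qquad\text{for }h\ge s.$$

Then (6) holds. The losses $\lambda_1,\lambda_2$ of the new tasks satisfy

$$\lambda_1(h)+\lambda_2(h)\le\lambda(h)+|R(h)\cap X(h)|. \tag{9}$$

For $h<s$ this is an equality, by the definition of $T_1$. For $h\ge s$, the quantity $\lambda_1(h)+\lambda_2(h)-|R(h)\cap X(h)|$ equals $|T_{\le h}|$ minus the left side of (8). Since $\lambda(h)$ equals $|T_{\le h}|$ minus the right side of (8), inequality (9) follows.

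Refine the blocks by starting a new one at $s$, if $s<n$, and at every date. On each new block, $X$, $\eta$, $R$, $X_1$ and $X_2$ are constant. Hence $\lambda_1$ and $\lambda_2$ are non-decreasing on it. On this block, let $\eta_i$ be the value of $\lambda_i$ at the last position of the block. Both new tasks are then faithful. Inequality (9) at that last position gives (7) on the whole block.

*The cost.* A split can create a new ascent only at $s$. So every task has at most $\kappa$ ascents, and every split uses at most $\kappa+1$ reserves. A paid split therefore has at most $(\kappa+1)K$ detours, each of cost at most $5\,\text{len}(T)+1$. There are fewer than $n$ splits. By Proposition 6.1 and (1), the total is $O(\kappa Kn\log^2n)=O(\alpha^2n\log^5n)$.

*The description.* A split adds $O(\kappa|Q|)$ blocks, so every task has $O(\log^3n)$ blocks. Since Test is deterministic, the split is determined by its task and the following data:

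- the endpoints of the intervals of $T_1$ and $T_2$, the new pins, and $Y$, $s$ and $B$;
- for each interval $H=[g,g']$ and each $q\in Q$, the value $t_q$ and the indices of the $L$ sampled groups;
- for each such $H$ and $q$, the pairs $(\tau(t),o_{\tau(t)})$ for $t\in\{g,t_q-1,t_q\}\cap H$;
- the values of $\eta_1$ and $\eta_2$ on the blocks.

These are $O(\kappa|Q|L+\log^3n)=O(\alpha^2\log^3n)$ integers, each bounded by a polynomial in $n$. Δ

**Theorem 7.1** – Given a polynomial-time oracle with ratio $\alpha$, the TDTSP with monotone metric costs has a deterministic $O(\alpha^2\log^5n)$-approximation. The running time is $n^{O(\alpha^2\log^4n)}$ times a polynomial in the input length.

*Proof:* Solve every root task by recursion, to depth at most $\kappa$. A task with a single position is accepted if its pins satisfy (5). For a larger task, try all lists of the form given in Proposition 7.1, and discard those that do not define a split. For each remaining list, solve the two new tasks recursively. Keep the cheapest combined solution, if there is one.

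Every solution returned is feasible, whether or not the guesses are correct. By induction along the tree of Proposition 7.1, the solution returned for each task of that tree costs no more than the solution given by its subtree. At the root, the latter consists of the optimal tour without its last arc, together with the detours. Adding the last arc and applying Proposition 2.2 gives a tour of cost at most $\text{OPT}+O(\alpha^2n\log^5n)$.

Each task has $n^{O(\alpha^2\log^3n)}$ lists, and the depth is $O(\log n)$. This gives the running time. Δ

With $\alpha=O(\log n)$, the ratio is $O(\log^7n)$ and the exponent in the running time is $O(\log^6n)$. With the oracle of Zhao and Xiao (2026), they become $O(\log^5n)$ and $O(\log^4n)$.

## 8. Consequences and Limits of the Assumptions

We first consider release positions. Let $d$ satisfy the triangle inequality, and suppose that node $v$ may be entered only by an arc in position $r_v$ or later, with $r_1=1$. For $v\ne v'$ put

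$$c^h(v,v')=d(v,v')+M\big(\mathbf 1[h<r_v]+\mathbf 1[h<r_{v'}]\big).$$

These costs satisfy (T) and (M), and they are symmetric if $d$ is. Take $M$ larger than the approximation ratio times $n\max d$. If a feasible tour exists, the tour we find pays no penalty. So Theorem 7.1 applies to the TSP with release positions, and Theorem 5.1 applies when $d$ is symmetric. This includes draft limits with unit demands. With $c^n=0$, it also includes the offline reordering buffer problem, even in an asymmetric metric.

Next, consider a vehicle that delivers positive integer demands of total size $m$. Suppose that the arc costs satisfy the triangle inequality for each load and are non-decreasing in the load. Replace each customer by one copy per unit of demand. This gives monotone metric costs on $m+1$ nodes. A tour of the copies can be shortcut to the first copy of each customer, where the whole demand is delivered. No load increases, so the cost does not increase. Both theorems therefore apply with $m+1$ in place of $n$, in the ratio and in the running time.

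Finally, for asymmetric costs, two natural relaxations of (M) make approximation impossible.

**Proposition 8.1** – For costs in $\{0,1\}$ that satisfy (T), it is NP-hard to decide whether OPT $=0$ in each of the following cases.

a) The matrix changes only once. In particular, every arc cost is monotone, but the direction depends on the arc.

b) There is a position $p$ with $c^1\ge\dots\ge c^p\le\dots\le c^n$.

*Proof:* It is NP-complete to decide whether a cubic graph with $m$ vertices has an independent set of size $k$, where $k\le m$ (Garey and Johnson (1979)). Create a node for each of the $3m$ vertex-edge incidences, and four copies of each vertex. Add the depot and one further node, the hub, so that $n=7m+2$. We define two partial orders on these nodes.

In the first order, the depot is least and the hub is greatest. The other nodes form a sequence of layers, each preceding the next. A layer is either a single copy or the two incidences of an edge, and these two incidences are incomparable.

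In the second order, the hub is least and the depot is greatest. The other nodes form a sequence of layers, one per vertex. Within a layer, the three incidences of the vertex form a chain and its four copies form a chain. No other two nodes of the layer are comparable.

Let $d_i(v,v')$ be 0 if $v$ precedes or equals $v'$ in order $i$, and 1 otherwise. Both matrices satisfy (T). Put $p=4m-k+1$. Let $c^h=d_1$ for $h<p$ and $c^h=d_2$ for $h>p$. Let $c^p=d_1$ in case a), and $c^p=0$ in case b).

In a tour of cost zero, $y_1,\dots,y_{p-1}$ is a chain of the first order and $y_p,\dots,y_{n-1}$ is a chain of the second. The second chain has at least $3m+k$ nodes other than the hub. So it takes four nodes from the layers of at least $k$ vertices, and these nodes are copies. All incidences of these vertices lie in the first chain. Hence no two of these vertices are adjacent.

Conversely, take an independent set of size $k$. Its copies and the incidences of all other vertices form a chain of $3m+k$ nodes in the second order. The remaining copies and incidences form a chain in the first order. Joining the two chains at $y_p=$ hub gives a tour of cost zero. Δ

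## 9. Conclusion

We have shown that the triangle inequality and monotonicity alone give polylogarithmic guarantees for the TDTSP. The running time is polynomial for symmetric costs and quasi-polynomial for asymmetric costs. The common ingredient is the reserve, which turns approximate orienteering into an exact guarantee on the number of distinct nodes. The algorithms are meant to establish these bounds, and we make no claim about their practical performance.

Several questions remain open. We do not know whether the asymmetric algorithm can be made polynomial, or whether a constant ratio is possible. Proposition 8.1 does not settle the case of symmetric costs that change direction once. In view of Proposition 2.1, it would also be interesting to find a compact formulation with a polylogarithmic gap on all monotone metric costs.

## References

N. Bansal, A. Blum, S. Chawla and A. Meyerson, "Approximation algorithms for deadline-TSP and vehicle routing with time-windows", Proceedings of STOC, 166-174, 2004.

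J. Blauth and R. Mousavi, "A constant-factor approximation for directed latency", arXiv:2512.15473, 2025.

A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan and M. Sudan, "The minimum latency problem", Proceedings of STOC, 163-171, 1994.

J. Bossek, K. Casel, P. Kerschke and F. Neumann, "The node weight dependent traveling salesperson problem: approximation algorithms and randomized search heuristics", arXiv:2002.01070, 2020.

B. Brodén, M. Hammar and B. J. Nilsson, "Online and offline algorithms for the time-dependent TSP with time zones", Algorithmica, 39, 299-319, 2004.

G. Calinescu, H. Karloff and Y. Rabani, "Approximation algorithms for the 0-extension problem", SIAM Journal on Computing, 34, 358-372, 2005.

C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs", Proceedings of FOCS, 245-253, 2005.

M. Englert, H. Räcke and M. Westermann, "Reordering buffers for general metric spaces", Theory of Computing, 6, 27-46, 2010.

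J. Eube, K. Luo, A. Neumann, F. Neumann and H. Röglin, "Effective traveling for metric instances of the traveling thief problem", arXiv:2604.19271, 2026.

J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics", Journal of Computer and System Sciences, 69, 485-497, 2004.

M. R. Garey and D. S. Johnson, "Computers and Intractability", Freeman, San Francisco, 1979.

M. T. Godinho, L. Gouveia and P. Pesneau, "Natural and extended formulations for the time-dependent traveling salesman problem", Discrete Applied Mathematics, 164, 138-153, 2014.

D. Golovin, A. Gupta, A. Kumar and K. Tangwongsan, "All-norms and all-$L_p$-norms approximation algorithms", Proceedings of FSTTCS, 2008.

C. Hansknecht, I. Joormann and S. Stiller, "Cuts, primal heuristics, and learning to branch for the time-dependent traveling salesman problem", arXiv:1805.01415, 2018.

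W. Hoeffding, "Probability inequalities for sums of bounded random variables", Journal of the American Statistical Association, 58, 13-30, 1963.

M. Kohler and H. Räcke, "Reordering buffer management with a logarithmic guarantee in general metric spaces", Proceedings of ICALP, article 33, 2017.

V. Nagarajan and R. Ravi, "The directed orienteering problem", Algorithmica, 60, 1017-1030, 2011.

J. C. Picard and M. Queyranne, "The time-dependent traveling salesman problem and its application to the tardiness problem in one-machine scheduling", Operations Research, 26, 86-110, 1978.

J. G. Rakke, M. Christiansen, K. Fagerholt and G. Laporte, "The traveling salesman problem with draft limits", Computers and Operations Research, 39, 2161-2167, 2012.

S. Saller, J. Koehler and A. Karrenbauer, "A survey of approximability results for traveling salesman problems using the TSP-T3CO definition scheme", arXiv:2311.00604, 2023.

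P. D. Seymour, "Packing directed circuits fractionally", Combinatorica, 15, 281-288, 1995.

O. Svensson, J. Tarnawski and L. A. Végh, "A constant-factor approximation algorithm for the asymmetric traveling salesman problem", Journal of the ACM, 67(6), 2020.

J. Zhao and M. Xiao, "Directed k-tour, k-stroll, and orienteering: constant-factor approximations and the effect of time windows", arXiv:2612.20885, 2026.

## Appendix

Here we prove Proposition 2.1. Let $\sigma\ge3$ be an integer and let $n=7\sigma-2$. The nodes other than the depot form two classes, $A$ with $3\sigma-1$ nodes and $B$ with $4\sigma-2$ nodes. Let $d$ be 1 between $B$ and $A\cup\{1\}$, and 0 otherwise. Put $c^h=d$ for $h\le3\sigma$, and $c^h=0$ afterwards. Every tour enters $B$ within its first $3\sigma$ arcs, so OPT $\ge1$.

*i) A random pattern.* Cut $[1,n-1]$ into four consecutive blocks of lengths $\sigma$, $2\sigma$, $2\sigma$ and $2\sigma-3$. A pattern gives each block a class, as follows.

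- Block 2 has class $A$ and block 3 has class $B$.
- Block 1 has class $B$ with probability $2/\sigma$, and class $A$ otherwise.
- Independently, block 4 has class $A$ with probability $1/(2\sigma-3)$, and class $B$ otherwise.

Fix a class $C$ with $x$ nodes. The number of positions of class $C$ is $m=m_1+2\sigma+m_4$, where $m_1$ and $m_4$ come from blocks 1 and 4. Direct calculation gives, for both classes,

$$\mathbb E\,m=x,\qquad m-x\le2\sigma-2,\qquad\text{Var}\,m_1=\text{Var}\,m_4=2\sigma-4.$$

The *core* of $C$ is the block that always has class $C$, without its two end positions. It has $2\sigma-2$ positions.

*ii) The distributions.* For $k\in C$ we define $\mu_k$ as follows. First draw a pattern. Then place $k$ in one position of class $C$. Each such position outside the core has probability $1/x$, and each core position has probability

$$\frac1x\Big(1+\frac{x-m}{2\sigma-2}\Big).$$

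These probabilities are nonnegative and add up to 1. Fill the other positions from left to right. Each receives a uniformly random node of its class that differs from $k$ and from the preceding node. The result is an $n$-circuit$(k)$.

*iii) The arc probabilities do not depend on $k$.* Condition on the classes of two consecutive positions. If one of them has class $C$, it holds $k$ with probability $1/x$. Outside the core, this is true for every pattern. In the core, both classes are deterministic, and the claim follows from $\mathbb E\,m=x$.

The nodes other than $k$ are treated symmetrically within each class. So the arc is uniformly distributed over all arcs with the given pair of classes, whatever $k$ is. The same holds for the arcs at the depot. We thus have a solution of the All-k relaxation. A circuit costs 2 if block 1 has class $B$, and 0 otherwise. The value of the solution is therefore $4/\sigma=28/(n+2)$.

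*iv) The additional equalities hold.* For classes $C$ and $C'$, let $S_{CC'}$ be the sum of $v_j^k$ over $k\in C$ and $j\in C'\setminus\{k\}$. Averaged over the core, the number of earlier positions of class $C$ is $m_1$ plus a constant. Since $\mathbb E(x-m)=0$, we obtain

$$S_{CC}=\mathbb E\binom m2+\mathbb E\big[(x-m)m_1\big]=\binom x2+\tfrac12\text{Var}\,m-\text{Var}\,m_1=\binom x2.$$

For each position, the probabilities under $\mu_k$ that it holds $k$ add up to 1 over all $k$. Hence the four sums $S_{CC'}$ add up to $\binom{n-1}2$, and so $S_{AB}+S_{BA}=|A||B|$. The value $v_j^k$ depends only on the classes of $j$ and $k$. It follows that $v_j^k+v_k^j=1$ for every pair, so the solution is also feasible for the E-All-k relaxation. Δ
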